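# Worst-case Sparsity of Isotropic Total-Variation Minimizers and the Preconditioning of pdNCG

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral analysis of the primal-dual Newton Conjugate Gradients (pdNCG) method of Dassios, Fountoulakis and Gondzio assumes restricted isometry at the sparsity level of the *minimizer*. Recovery theory needs it only at the level of the *signal*. We determine the cost of this difference for isotropic total variation. Consider noiseless Gaussian measurements of images with $q$ nonzero gradients, and count the gradients of the minimizer above an inverse-polynomial threshold. We prove that the hypothesis holds for all such images with $q^2$ measurements and fails with fewer, up to logarithmic factors, although about $q$ measurements suffice for recovery. The lower bound uses a faint image whose contrast is proportional to the regularization parameter. We also construct near-isometric matrices and a fixed image of bounded sparsity for which, at every small regularization parameter, the minimizer has a nonzero gradient at a quarter of the pixels. In this example order $\sqrt n$ limiting eigenvalues of the preconditioned matrix can be prescribed, arbitrarily close to zero, where $n$ is the number of pixels.

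## 1. Introduction

Let $\tilde x\in\mathbb R^n$ be an $N\times N$ image, $n=N^2$, observed through $b=A\tilde x+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. For a pixel $p$ let $\partial_jx(p)=x(p+e_j)-x(p)$, $j=1,2$, with value zero if $p+e_j$ is outside the image. Set $\nabla x=(\partial_1x,\partial_2x)$ and $\mathrm{TV}(x)=\sum_p|\nabla x(p)|$. The isotropic Total-Variation (iTV) problem is
$$
\text{minimize}\quad f_c(x):=c\,\mathrm{TV}(x)+\tfrac12\|Ax-b\|_2^2. \tag{1.1}
$$
This is $\ell_1$-analysis with the complex dictionary $W^*x=\partial_1x+\sqrt{-1}\,\partial_2x$.

The pdNCG method [8] minimizes the function $f_c^\mu$ obtained by replacing $\mathrm{TV}$ with
$$
\psi_\mu(x)=\sum_p\Big((\mu^2+|\nabla x(p)|^2)^{1/2}-\mu\Big),\qquad \mathrm{TV}-n\mu\le\psi_\mu\le \mathrm{TV}. \tag{1.2}
$$
We denote minimizers by $x_{c,\mu}$ and $x_c=x_{c,0}$. If $H$ is the Hessian of $\psi_\mu$, the Hessian of $f_c^\mu$ and the preconditioner analyzed in [8] are
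$$
B=cH+A^\intercal A,\qquad M=cH+\rho I,\qquad \rho>0 .
$$

### 1.1. Conditions on the Measurement Matrix

The W-RIP constant $\delta_s$ of [4] is the smallest number such that $\big|\|AWz\|_2^2-\|Wz\|_2^2\big|\le\delta_s\|Wz\|_2^2$ for all $s$-sparse $z$. For $\tau\ge0$ define
$$
\sigma_\tau(x):=\#\{p:\ |\nabla x(p)|>\tau\}.
$$
Assumption 1.2 of [8] requires $\delta_{2\sigma}<1/2$ for $\sigma=\sigma_0(x_c)$. It is there to justify the hypothesis of the spectral result [8, Theorem 5.1], namely
$$
\delta_\sigma<1/2\quad\text{for }\sigma=\sigma_\tau(x). \tag{1.3}
$$
The parameter $\nu$ of that theorem is $(\mu^2+\tau^2)^{-1/2}$. Its bound gives clustering only when $c\mu^2\nu^3$ is large, so $\tau$ must be small when $\mu$ is small.

An image with $\sigma_0(\tilde x)\le q$ can be recovered from $q$ Gaussian measurements, up to logarithmic factors [13]. The preconditioning theory would cover this range if the minimizer were about as sparse as $\tilde x$.

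### 1.2. Earlier Work on the Sparsity of Minimizers

For the Lasso, where $W=I$, the minimizer is that sparse. Foucart, Tadmor and Zhong [11] and Foucart [10] proved under restricted isometry that it has $O(q)$ nonzero entries. In the noiseless case this holds for every $q$-sparse signal and every $c$.

For analysis regularization, Vaiter et al. [14] proved stability of the support under an identifiability criterion. For total-variation denoising in the continuum, the gradient of the solution can spread over a set of positive area [1, 5]. This does not determine the sparsity of discrete solutions, since staircase images also converge to smooth ones. We know of no earlier sharp bound on the sparsity of iTV minimizers with undersampled measurements.

### 1.3. Contribution

First, we find the number of Gaussian measurements that (1.3) requires in the worst case.

**Theorem 1.1.** *For each $\alpha\ge2$ there is $C>0$ with the following property. Let $N$ be a power of two, $1\le q\le N$ and $m<n$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-1/n$, the following hold for all $c>0$, $\tau=cn^{-\alpha}$, $0\le\mu\le\tau/n$ and $e=0$. Here $\sigma=\sigma_\tau(x_{c,\mu})$ for any minimizer $x_{c,\mu}$.*

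*(i) If $m\ge Cq^2\log^7n$, then every image with $\sigma_0(\tilde x)\le q$ gives*
$$\sigma\le Cq^2\log^4n\quad\text{and}\quad\delta_{2\sigma}<1/2 .$$

*(ii) If $C\log^5n\le m\le q^2/(C\log^6n)$, then some image with $\sigma_0(\tilde x)\le q$, depending only on $c,q,N$, gives*
$$\sigma\ge \frac{q\sqrt m}{C\log^3n},\qquad \sigma>m\quad\text{and}\quad\delta_\sigma\ge1 .$$

For piecewise constant images with $q\approx\sqrt n$, both (1.3) and Assumption 1.2 of [8] can therefore fail until $m$ is within logarithmic factors of $n$. Part (i) shows that the exponent $2$ is sharp for (1.3). It includes the choice $\mu=\tau/n$, for which $c\mu^2\nu^3\approx n^{\alpha-2}$.

Two restrictions should be noted. Part (i) counts gradients above $\tau$, as (1.3) does, and does not bound the exact support. The image in part (ii) has grey levels of order $c/q$, which the regularization changes by a constant fraction. Such signals are covered by the Lasso theorem. We do not prove (ii) for one fixed image as $c\to0$.

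Second, if only restricted isometry is assumed, we show that neither the sparsity of the minimizer nor the conditioning can be controlled. Here the image is fixed and $c$ may be arbitrarily small.

**Theorem 1.2.** *For each $\delta\in(0,1/2)$ there are $q$ and $\theta>0$ with the following property. Let $N$ be a sufficiently large multiple of four, $d=\lfloor\theta N\rfloor$, and let $\lambda_1,\dots,\lambda_d\in(0,1)$ be distinct. There are $A\in\mathbb R^{(n-d)\times n}$ and $\tilde x\in\{0,\pm1\}^n$ with $\sigma_0(\tilde x)\le q$ such that, for $b=A\tilde x$:*

*(i) $\|AA^\intercal-I\|_2\le\delta$, and $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ whenever $\sigma_0(u)\le\theta n$. Also $\delta_s\le\delta$ for $s\le\theta n/9$.*

*(ii) $\tilde x$ is the unique minimizer of $\mathrm{TV}(x)$ subject to $Ax=b$.*

*(iii) For every $c\in(0,1/3)$, the minimizer $x_c$ is unique and more than $n/4$ of its gradients have length $c/n$.*

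*(iv) For every such $c$, every $\rho>0$ and every $l$, the matrix $M^{-1}B$ at $x_{c,\mu}$ has an eigenvalue that tends to $\lambda_l/\rho$ as $\mu\to0$.*

These results do not contradict [8, Theorem 5.1]. They delimit when it applies, and they rule out a condition number bound based only on the isometry conditions in (i) and the sparsity of $\tilde x$.

### 1.4. Format of the Paper and Notation

Section 2 isolates the property of $A$ that we use. Sections 3 and 4 give the upper and lower bounds on sparsity, and Theorem 1.1 is deduced at the end of Section 4. Section 5 proves Theorem 1.2, and Section 6 concludes.

In the proofs, $C$ and $\kappa$ denote large and small positive constants, which may change from line to line and are absolute unless stated otherwise. Dividing $x,\tilde x,e,\mu,\tau$ by $c$ divides the objective by $c^2$. We use this to take $c=1$ in the proofs of Theorems 3.1 and 4.4.

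## 2. Near-Isometry on Images of Bounded Variation

Let $\|u\|_{BV}:=\mathrm{TV}(u)+\|u\|_2$. Define $\eta=\eta(A)$ as the smallest number such that
$$
|u^\intercal(A^\intercal A-I)w|\le\eta\,\|u\|_{BV}\|w\|_{BV}\quad\text{for all }u,w. \tag{2.1}
$$
If $\eta<1$, then $A$ does not annihilate constant images, so minimizers exist. We shall also use the discrete Sobolev inequality (see [13]):
$$
\|u\|_2\le C\,\mathrm{TV}(u)\quad\text{if }\textstyle\sum_pu(p)=0. \tag{2.2}
$$

The next lemma bounds $\eta$ through Haar coefficients, as in [6, 13].

**Lemma 2.1.** *Let $N$ and $A$ be as in Theorem 1.1, with $m\ge\log n$. Then $\eta\le C\log^{5/2}n/\sqrt m$ with probability at least $1-1/(2n)$.*

*Proof.* Let $U$ be the orthonormal bivariate Haar transform. A wavelet on a dyadic square $Q$ of side $s$ takes the values $\pm1/s$. For some $j$, the pixels of $Q$ form pairs $p,\ p+(s/2)e_j$ with opposite signs. Hence the coefficient of $u$ is at most $\frac12\sum_Q|\nabla u|$ in absolute value. Summing over squares and scales gives $\|Uu\|_1\le C\log n\,\|u\|_{BV}$.

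Each entry of $U(A^\intercal A-I)U^\intercal$ is an average of $m$ independent centred variables of bounded subexponential norm. By Bernstein's inequality [15] and a union bound, all entries are at most $C\sqrt{\log n/m}$ in absolute value, with the stated probability. The two estimates give the claim. ∎

## 3. Upper Bound on the Sparsity

The following theorem is deterministic and allows some noise. Its proof uses a logarithmic test function, a device familiar from elliptic theory [12].

**Theorem 3.1.** *Let $\sigma_0(\tilde x)\le q$ with $q\ge1$, let $0<\tau\le c$ and $0\le\mu\le\tau/n$, and set $\Lambda=\log(2+qc/\tau)$. There are absolute constants $\kappa,C$ such that, if $\eta\le\kappa/(q\Lambda)$ and $\|e\|_2\le\kappa c/\Lambda$, then every minimizer satisfies*
$$\sigma_\tau(x_{c,\mu})\le Cq^2\Lambda^4 .$$

*Proof.* Let $c=1$, $x=x_{c,\mu}$, $h=x-\tilde x$, and let $S$ be the support of $\nabla\tilde x$. Since $\|\nabla\|_2^2\le8$,
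$$
\mathrm{TV}(x)-\mathrm{TV}(\tilde x)\ge \mathrm{TV}(h)-2\sum_S|\nabla h|\ge \mathrm{TV}(h)-6\sqrt q\,\|h\|_2 .
$$
Combining this with $f_1^\mu(x)\le f_1^\mu(\tilde x)$ and (1.2) gives
$$
\tfrac14\|Ah\|_2^2+\mathrm{TV}(h)\le6\sqrt q\,\|h\|_2+n\mu+\|e\|_2^2\le6\sqrt q\,\|h\|_2+2 .
$$
In particular $\|h\|_{BV}\le7\sqrt q\|h\|_2+2$. For small $\kappa$, (2.1) then yields $\|Ah\|_2^2\ge\frac12\|h\|_2^2-1$. Therefore
$$
\|h\|_2\le C\sqrt q,\qquad\|h\|_{BV}\le Cq. \tag{3.1}
$$

The optimality condition is
$$
\nabla^\intercal g+h=(I-A^\intercal A)h+A^\intercal e, \tag{3.2}
$$
where $|g|\le1$, and $g=\nabla x/(\mu^2+|\nabla x|^2)^{1/2}$ wherever the denominator is nonzero. Set $t=\tau/3$ and
$$u(p)=\operatorname{arcsinh}\big((h(p)-a)/t\big),$$
with $a\in[\min h,\max h]$ chosen so that $\sum_pu(p)=0$. Then $h^\intercal u=\sum_p(h(p)-a)u(p)\ge0$, and $\|u\|_\infty\le C\Lambda$ by (3.1). We multiply (3.2) by $u$ and use (2.1), (2.2), (3.1) and $\|Au\|_2\le2\|u\|_{BV}$:
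$$
\sum_pg\cdot\nabla u\le C(\eta q+\|e\|_2)\,\mathrm{TV}(u)\le\frac{C\kappa}{\Lambda}\mathrm{TV}(u). \tag{3.3}
$$

Next we bound the left side from below. Outside $S$ we have $\nabla x=\nabla h$, so both products $g_j\partial_ju$ are nonnegative. Consider such a pixel with $|\nabla h|>\mu$, and assume by symmetry that $|\partial_1h|\ge|\partial_2h|$. Then $|g_1|\ge1/2$, so $g\cdot\nabla u\ge|\partial_1u|/2$.

Let $R=(t^2+(h(p)-a)^2)^{1/2}$. Within distance $R/2$ of $h(p)$, the derivative of $y\mapsto\operatorname{arcsinh}((y-a)/t)$ lies in $[2/(3R),2/R]$. If $|\partial_1h|\le R/2$, this gives $|\partial_2u|\le3|\partial_1u|$. Otherwise it gives $|\partial_1u|\ge1/3$, while $|\nabla u|\le C\Lambda$. In both cases
$$|\nabla u|\le C\Lambda\;g\cdot\nabla u .$$

The pixels with $|\nabla h|\le\mu$ contribute at most $n\mu/t\le3$ to $\mathrm{TV}(u)$. The pixels of $S$ contribute at most $Cq\Lambda$ in absolute value both to $\mathrm{TV}(u)$ and to $\sum g\cdot\nabla u$. Thus (3.3) implies
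$$\mathrm{TV}(u)\le C\kappa\,\mathrm{TV}(u)+Cq\Lambda^2 .$$
For small $\kappa$, (2.2) now gives $\|u\|_2^2\le Cq^2\Lambda^4$. Hence $|h(p)-a|>t$ for at most $Cq^2\Lambda^4$ pixels. If $p\notin S$ and $|\nabla x(p)|>3t$, then one of $p,\ p+e_1,\ p+e_2$ is such a pixel. ∎

## 4. Lower Bound on the Sparsity

We construct a piecewise constant image whose denoised version contains a smooth ramp. The minimizer of (1.1) is within distance $O(\varepsilon)$ of this ramp, where $\varepsilon^2\approx\eta+1/q$. This alone forces only about $q/\varepsilon$ nonzero gradients, because the minimizer could be a staircase. We gain a second factor $1/\varepsilon$ by proving that each oblique step must be spread over many pixels.

### 4.1. The Image

**Lemma 4.1.** *There are Lipschitz maps $X:\mathbb R^2\to\mathbb R$ and $G:\mathbb R^2\to\mathbb R^2$, vanishing for $|y|\ge3$ and with $|G|\le1$, such that:*

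*(a) $Y:=X-\operatorname{div}G$ takes five values and is locally constant outside finitely many Lipschitz curves;*

*(b) in the annulus $\Omega=\{20/19<|y|<2\}$, the gradient of $X$ is Lipschitz, is bounded away from zero, and has unit direction $G$;*

*(c) $X$ is constant on each component of the complement of $\Omega$.*

*Proof.* For $t\in[0,1]$ let $r_1=(\frac12-\frac t{20})^{-1}$ and $r_2=(1-\frac t{20})^{-1}$. Then $r_2\ge1$, $r_1-r_2\ge1$ and $0<r_i'<1/4$. Let $R(\varphi,t)=r_2(t)$ if $\operatorname{dist}(\varphi,\frac\pi2\mathbb Z)<\pi t/4$, and $R(\varphi,t)=r_1(t)$ otherwise.

Let $K$ be the $\pi/2$-periodic function equal to $\cos(\varphi-\pi/4)/\sqrt2$ on $[0,\pi/2]$. It satisfies $K\ge1/2$ and has integral one over a period, and $K''+K$ consists of unit masses at $\frac\pi2\mathbb Z$. Hence
$$
h(\varphi,t)=r_1-(r_1-r_2)\int_{-\pi t/4}^{\pi t/4}K(\varphi-\varphi')\,d\varphi'
$$
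solves $h+h_{\varphi\varphi}=R$. It is therefore the support function of a convex curve with radius of curvature $R$. The derivatives $h_\varphi$ and $h_t$ are Lipschitz, and $h_t\le\frac14-\frac\pi4<-\frac12$. So the curves are strictly nested, and they sweep out $\overline\Omega$ from the outer circle to the inner one.

With $\mathbf n=(\cos\varphi,\sin\varphi)$ and $\mathbf n^\perp=d\mathbf n/d\varphi$, the curves are parametrized by the Lipschitz map $P(\varphi,t)=h\mathbf n+h_\varphi\mathbf n^\perp$. For $t<t'$,
$$\mathbf n(\varphi)\cdot\big(P(\varphi,t)-P(\varphi',t')\big)\ge h(\varphi,t)-h(\varphi,t')\ge(t'-t)/2 .$$
Since $R\ge1$, the function $h-1$ is also a support function, so $|P(\varphi,t)-P(\varphi',t)|\ge|\mathbf n(\varphi)-\mathbf n(\varphi')|$. These two inequalities show that $P$ has a Lipschitz inverse.

We have $P_\varphi=R\,\mathbf n^\perp$ and $\mathbf n\cdot P_t=h_t$. Thus, as functions on $\Omega$, $t$ has gradient $\mathbf n/h_t$ and $\operatorname{div}\mathbf n=1/R$ almost everywhere. Define $X$ and $G$ by the following table, which also records $Y$.

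| Region | $X$ | $G$ | $Y$ |
|---|---|---|---|
| $\lvert y\rvert\le20/19$ | $1/20$ | $-\frac{19}{20}y$ | $39/20$ |
| $\Omega$ | $t/20$ | $-\mathbf n$ | $1/2$ or $1$ |
| $2\le\lvert y\rvert\le3$ | $0$ | $-\frac25(9-\lvert y\rvert^2)\,y/\lvert y\rvert^2$ | $-4/5$ |
| $\lvert y\rvert\ge3$ | $0$ | $0$ | $0$ |

The definitions of $X$ and $G$ agree on the three circles. The function $Y$ jumps only on these circles and on the images under $P$ of the segments $\varphi=\pm\pi t/4 \pmod{\pi/2}$. ∎

Let $k$ be a large integer with $8k\le N$. Identify the pixels with cells of side $1/k$ that tile a square centred at the origin. Let $\tilde x(p)$ and $x^\circ(p)$ be $1/k$ times the cell averages of $Y$ and $X$. Let $g^\circ(p)$ be the value of $G$ at the centre of the cell. By Lemma 4.1,
$$
\sigma_0(\tilde x)\le Ck,\qquad\|\tilde x\|_{BV}+\|x^\circ\|_{BV}\le C. \tag{4.1}
$$
We measure the misalignment of an image with $g^\circ$ by
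$$\Delta(x):=\sum_p\big(|\nabla x(p)|-g^\circ(p)\cdot\nabla x(p)\big),$$
a sum of nonnegative terms. The next lemma is a duality estimate of the kind used in discretization error analysis, see [3].

**Lemma 4.2.** *Let $\eta\le1/4$, $b=A\tilde x$ and $\varepsilon^2=\eta+1/k$. If $f_1(x)\le\min f_1+1/k$, then*
$$\mathrm{TV}(x)\le C,\qquad\|x-x^\circ\|_2^2+\Delta(x)\le C\varepsilon^2 .$$

*Proof.* Since $f_1(x)\le \mathrm{TV}(\tilde x)+1$, both $\mathrm{TV}(x)$ and $\|A(x-\tilde x)\|_2$ are bounded. By (2.1), $\|u\|_2^2\le\|Au\|_2^2+\frac12(\mathrm{TV}(u)^2+\|u\|_2^2)$ for every $u$. Hence $\|x-\tilde x\|_{BV}\le C$. Put $F(u)=\mathrm{TV}(u)+\frac12\|u-\tilde x\|_2^2$. Applying (2.1) to $x-\tilde x$ and to $x^\circ-\tilde x$ gives $F(x)-F(x^\circ)\le C\varepsilon^2$.

Let $\bar g_j(p)$ be the average of $G_j$ over the side shared by the cells $p$ and $p+e_j$. The divergence theorem gives $x^\circ-\tilde x=-\nabla^\intercal\bar g$. Therefore
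$$
F(x)-F(x^\circ)=\tfrac12\|x-x^\circ\|_2^2+\Delta(x)-\Delta(x^\circ)+\sum_p(g^\circ-\bar g)\cdot\nabla(x-x^\circ).
$$
The last sum is $O(1/k)$, because $|g^\circ-\bar g|\le C/k$.

It remains to check that $\Delta(x^\circ)\le C/k$. The $O(k)$ pixels near $\partial\Omega$ contribute $O(k^{-2})$ each. The other $O(k^2)$ pixels in $\Omega$ contribute $O(k^{-3})$ each, by Lemma 4.1(b). The remaining pixels contribute zero. ∎

### 4.2. Oblique Steps Are Wide

It is known that iTV blurs diagonal edges of one orientation [3, 7]. The following lemma gives a quantitative form of this effect for arbitrary images: small misalignment forces small second differences. The proof regards the differences of the image as a flow and compares its forward and backward relative entropies. It is modelled on the time-reversal argument for diffusions [9].

**Lemma 4.3.** *Let $Q$ be a square of $3s\times3s$ interior pixels, $s\ge10$, and let $Q'$ be its central $s\times s$ square. Let $g$ be a field of unit vectors on $Q$ with $g_1\ge\frac12$ and $g_2\le-\frac12$, which changes by at most $C_0/s$ between adjacent pixels. Suppose that $1/(C_0s)\le\varepsilon^2\le1$ and*
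$$\sum_Q|\nabla u|\le C_0,\qquad\sum_Q\big(|\nabla u|-g\cdot\nabla u\big)\le C_0\varepsilon^2 .$$
*Then $\sum_{Q'}|\partial_1\partial_1u|\le C\varepsilon\sqrt{\log s}$, where $C$ depends only on $C_0$.*

*Proof.* Put $r=|\nabla u|$ and $d=r-g\cdot\nabla u+s^{-3}$. Then
$$
\sum_Qd\le C\varepsilon^2,\qquad|\nabla u-rg|\le\sqrt{2rd},\qquad\sum_Q\sqrt{rd}\le C\varepsilon. \tag{4.2}
$$
Define
$$a_1=(\partial_1u)_++s^{-3},\qquad a_2=(-\partial_2u)_++s^{-3}.$$
These numbers lie in $[s^{-3},C]$, and $\sum_Q(a_1+a_2)\le C$. If $\partial_1u<0$ or $\partial_2u>0$, then $g\cdot\nabla u\le\frac{\sqrt3}2r$, so $r\le8d$. At every pixel we therefore have
$$
|a_1-\partial_1u|+|a_2+\partial_2u|\le Cd. \tag{4.3}
$$

Let $\vartheta=g_1/(g_1-g_2)\in[\frac13,\frac23]$. For a positive pair $a=(a_1,a_2)$ set $\ell_p(a)=(1-\vartheta(p))a_1-\vartheta(p)a_2$ and
$$
J_p(a)=a_1\log\frac{a_1}{\vartheta(p)}+a_2\log\frac{a_2}{1-\vartheta(p)}-(a_1+a_2)\log(a_1+a_2).
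$$
This is $a_1+a_2$ times a binary relative entropy. Pinsker's inequality and the $\chi^2$ upper bound give
$$
\frac{2\,\ell_p(a)^2}{a_1+a_2}\le J_p(a)\le\frac{9\,\ell_p(a)^2}{2(a_1+a_2)}. \tag{4.4}
$$

*Forward entropy.* Since $(1-\vartheta)g_1+\vartheta g_2=0$, (4.2) and (4.3) give $|\ell_p(a(p))|\le C(\sqrt{rd}+d)$. If $r$ exceeds a sufficiently large multiple of $d$, then $a_1+a_2\ge r/2$, and (4.4) yields $J_p(a(p))\le Cd$. Otherwise $J_p(a(p))\le C(a_1+a_2)\le Cd$. Hence
$$\sum_QJ_p(a(p))\le C\varepsilon^2. \tag{4.5}$$

*Backward entropy.* Let $a'(p)=(a_1(p+e_2),\,a_2(p+e_1))$. Every image satisfies
$$\partial_1u(p)-\partial_2u(p)=\partial_1u(p+e_2)-\partial_2u(p+e_1).$$
Together with (4.3), this gives
$$
|(a_1'+a_2')(p)-(a_1+a_2)(p)|\le C\big(d(p)+d(p+e_1)+d(p+e_2)\big). \tag{4.6}
$$
Choose a cutoff $0\le\omega\le1$ which equals one on $Q'$, vanishes outside $Q$ and on its two outer layers, and changes by at most $C/s$ between neighbours. Consider
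$$\sum_p\omega(p)\big[J_p(a'(p))-J_p(a(p))\big].$$
After a shift of the summation index, the first term of $J_p$ contributes
$$
\sum_pa_1(p)\Big[\omega(p-e_2)\log\frac{a_1(p)}{\vartheta(p-e_2)}-\omega(p)\log\frac{a_1(p)}{\vartheta(p)}\Big]\le\frac{C\log s}s .
$$
The second term is treated in the same way. The third contributes at most $C\varepsilon^2\log s$, by (4.6) and because $y\log y$ has Lipschitz constant $C\log s$ on $[s^{-3},C]$. Using (4.5) and $J_p\ge0$, we obtain
$$\sum_{Q'}J_p(a'(p))\le C\varepsilon^2\log s. \tag{4.7}$$

*Second differences.* By (4.4), (4.5), (4.7) and the Cauchy–Schwarz inequality,
$$\sum_{Q'}\big(|\ell_p(a(p))|+|\ell_p(a'(p))|\big)\le C\varepsilon\sqrt{\log s}.$$
Now $a_2=(1-\vartheta)(a_1+a_2)-\ell_p(a)$, and the same identity holds for $a'$. Hence (4.6) gives $\sum_{Q'}|a_2'-a_2|\le C\varepsilon\sqrt{\log s}$. By (4.3), the same bound holds for $\sum_{Q'}|\partial_1\partial_2u|$.

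Finally, (4.2) shows that $\partial_1u-(g_1/g_2)\partial_2u$ has $\ell_1$-norm at most $C\varepsilon$ on $Q$. We apply $\partial_1$ to it. Since $g_1/g_2$ is bounded and changes by $O(1/s)$ between neighbours, the claim follows. ∎

### 4.3. Counting the Gradients

We can now prove the lower bound, for every matrix with small $\eta$ and every nearly optimal point.

**Theorem 4.4.** *There are absolute constants $C,\kappa>0$ with the following property. For $C\le q\le N$ and $c>0$ there is an image $\tilde x$ with $\sigma_0(\tilde x)\le q$ such that, if $\eta(A)\le\kappa$, $b=A\tilde x$ and $f_c(x)\le\min f_c+c^2/q$, then*
$$
\sigma_\tau(x)\ge\frac{\kappa}{\sqrt{\log q}}\,\min\Big\{q^2,\ \frac q\eta\Big\}\qquad\text{for all }0\le\tau\le\kappa c/q^2 .
$$

*Proof.* Let $c=1$. Take the image of Subsection 4.1 with $k=\lfloor q/C_1\rfloor$, where $C_1\ge8$ is at least the constant in (4.1). Set $\varepsilon^2=\eta+1/k$. By the hypotheses, $\varepsilon$ may be assumed smaller than any given absolute constant.

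At some point of $\Omega$ we have $G=(1,-1)/\sqrt2$. A small fixed square around it gives pixel squares $Q'\subset Q$, with $s$ comparable to $k$, on which $g^\circ$ satisfies the hypotheses of Lemma 4.3. On these squares $\partial_1x^\circ\ge\beta/k^2$ for an absolute $\beta>0$. Lemmas 4.2 and 4.3 yield
$$
\sum_{Q'}|x-x^\circ|\le C\varepsilon k,\qquad\sum_{Q'}|\partial_1x|\le C,\qquad\sum_{Q'}|\partial_1\partial_1x|\le C\varepsilon\sqrt{\log k}.
$$

Let $w=\lceil C_2\varepsilon k\rceil$, with $C_2$ a large constant. For small $\varepsilon$ we have $2w\le s$. Then $Q'$ contains at least $\kappa k^2/w$ disjoint segments of $2w$ consecutive pixels in the direction $e_1$. By Markov's inequality, at least half of these segments $I$ satisfy
$$
\sum_I|x-x^\circ|\le\frac{C\varepsilon w}k,\qquad\sum_I|\partial_1x|\le\frac{Cw}{k^2},\qquad\sum_I|\partial_1\partial_1x|\le\frac{C\varepsilon w\sqrt{\log k}}{k^2}, \tag{4.8}
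$$
with $C$ independent of $C_2$. Fix such a segment, and let $I^-$ be its first half. For large $C_2$,
$$
w\sum_I|\partial_1x|\ge\sum_{p\in I^-}\big(x(p+we_1)-x(p)\big)\ge\frac{\beta w^2}{k^2}-\frac{C\varepsilon w}k\ge\frac{\beta w^2}{2k^2}.
$$
Hence the pixels of $I$ with $|\partial_1x|>\beta/(8k^2)$ contribute at least $\beta w/(4k^2)$ to $\sum_I|\partial_1x|$.

On the other hand, the maximum of a sequence is at most its mean plus its variation. By (4.8) and $\varepsilon^2k\ge1$,
$$
\max_I|\partial_1x|\le\frac{C\,(1+\varepsilon w\sqrt{\log k})}{k^2}\le\frac{C\varepsilon^2\sqrt{\log k}}{k}.
$$
So $I$ contains at least $\kappa w/(\varepsilon^2k\sqrt{\log k})$ such pixels. Summing over the segments gives at least $\kappa k/(\varepsilon^2\sqrt{\log k})$ pixels, which is the claimed bound. ∎

**Remark 4.5.** The data in Theorem 4.4 satisfy $\|b\|_2\le Cc$. They may equally be read as noise added to the measurements of the zero image. Taking $q=N$ and $A=I$ shows that the noise condition in Theorem 3.1 cannot be relaxed to a large constant multiple of $c$.

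*Proof of Theorem 1.1.* We work on the event of Lemma 2.1.

In case (i), $\Lambda=O(\alpha\log n)$ and $\eta\le\kappa/(q\Lambda)$, so Theorem 3.1 gives the bound on $\sigma$. If $z$ is $2\sigma$-sparse, the real and imaginary parts of $Wz$ are $6\sigma$-sparse. A Gaussian matrix with $m\ge Cs\log n$ rows has restricted isometry constant at most $1/4$ on $s$-sparse vectors, with probability at least $1-1/(2n)$ [2]. Taking $s$ to be six times the bound on $\sigma$ gives $\delta_{2\sigma}<1/2$.

In case (ii), the conditions on $m$ force $q$ to be large and $\eta$ to be small. We have $\tau\le c/(nq^2)$. By (1.2), $f_c(x_{c,\mu})\le\min f_c+cn\mu\le\min f_c+c^2/q$. Theorem 4.4 therefore gives $\sigma\ge\kappa q\sqrt m/\log^3n$, which exceeds $m$ in the stated range.

In lexicographic order $W^*$ is triangular. Its diagonal entries are nonzero except at the pixel $(N,N)$, where every gradient vanishes. Hence the columns of $W$ at the $\sigma$ counted pixels are linearly independent. Their span has dimension greater than $m$, so it contains a nonzero null vector of $A$. Thus $\delta_\sigma\ge1$. ∎

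## 5. Preconditioning under Restricted Isometry Alone

The construction for Theorem 1.2 rests on a scaling property of two dimensions: a ramp across the whole image has a subgradient of bounded Euclidean norm. A small perturbation of the identity can therefore create such a ramp from a pattern of bounded size. We then choose the kernel of $A$ at prescribed angles to a space of images along which $\mathrm{TV}$ is locally linear.

*Proof of Theorem 1.2.* Let $L=N/4$. Write pixels as $(i,j)$, and divide the rows $j=1,\dots,N$ into four consecutive bands of $L$ rows.

*The image and its subgradient.* Let $\tilde x(i,j)=(-1)^{i+j}$ for $2\le i,j\le r+1$, and zero elsewhere. The integer $r$ will depend only on $\delta$, and we take $L\ge r+2$. Then $\sigma_0(\tilde x)\le q:=(r+1)^2$.

Let $g^0=\nabla\tilde x/|\nabla\tilde x|$ where $\nabla\tilde x\neq0$, and $g^0=0$ elsewhere. Inside the checkerboard $g^0=-\tilde x\,(1,1)/\sqrt2$. Hence $\nabla^\intercal g^0=2\sqrt2\,\tilde x$ except at $O(r)$ pixels, where the difference is bounded.

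Let $\gamma_j$ be the piecewise linear sequence with values $0,0,1,1,0$ at $j=0,L,2L,3L,4L$. Let $h^1(i,j)$ equal $0$ for $j\le2L$, equal $(j-2L)/n$ for $2L\le j\le3L+1$, and remain constant afterwards. Set
$$
g=g^0+(0,\gamma_j),\qquad v=\nabla^\intercal g,\qquad h=h^1-2\sqrt2\,\tilde x .
$$
For $0<c<1/3$, the image $x=\tilde x+ch$ satisfies $g\cdot\nabla x=|\nabla x|$ at every pixel, and $|g|\le1$. Thus $v$ is a subgradient of $\mathrm{TV}$ at $x$.

We have $\|h^1\|_2\le1$ and $\|\nabla^\intercal(0,\gamma_j)\|_2^2=8$. So $\xi:=-v-h$ satisfies $\|\xi\|_2\le C\sqrt r$, whereas $\|h\|_2\ge r$. The symmetric matrix
$$
E=\frac{\xi h^\intercal+h\xi^\intercal}{\|h\|_2^2}-\frac{(\xi^\intercal h)\,hh^\intercal}{\|h\|_2^4}
$$
satisfies $(I+E)h=-v$. We fix $r$ so large that $\|E\|_2\le\delta/2$.

*The kernel.* There is $\theta_1=\theta_1(\delta)>0$ such that, for large $N$ and $d\le\theta_1N$, some $d$-dimensional subspace $V\subset\mathbb R^L$ is orthogonal to all affine sequences and satisfies
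$$
\|P_Vy\|_2\le\tfrac\delta2\|y\|_2\quad\text{whenever $y$ has at most $\theta_1N$ jumps.} \tag{5.1}
$$
Here $P_V$ is the orthogonal projector onto $V$.

To see this, choose $V$ uniformly at random in the orthogonal complement of the affine sequences. For a fixed unit vector $y$ and small $\theta_1$, concentration on the sphere [15] bounds the probability of $\|P_Vy\|_2>\delta/4$ by $2\exp(-\kappa\delta^2L)$. The vectors in (5.1) lie in at most $\binom{L}{\lfloor\theta_1N\rfloor}$ subspaces. The unit sphere of each has a $\frac12$-net of at most $5^{\theta_1N+1}$ points. For small $\theta_1$, a union bound proves (5.1).

Set $\theta=\theta_1\delta^2/4$ and $d=\lfloor\theta N\rfloor$, and take an orthonormal basis of $V$. Let $z_l$ be the image that carries the $l$th basis vector, divided by $\sqrt N$, in every column of the third band, and is zero elsewhere. Define $w_l$ in the same way on the second band. These $2d$ images are orthonormal. They are orthogonal to $h$ and $v$, which are affine in $j$ on each of the two bands.

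Let $P$ be the orthogonal projector onto the span of
$$\sqrt{1-\lambda_l}\;z_l+\sqrt{\lambda_l}\;w_l,\qquad l=1,\dots,d .$$
Since $EP=0$, the matrix $I+E-P$ has rank $n-d$, and its nonzero eigenvalues are within $\delta/2$ of one. Choose $A\in\mathbb R^{(n-d)\times n}$ with $A^\intercal A=I+E-P$. The kernel of $A$ is the range of $P$.

*Part (i).* The bound on $AA^\intercal$ follows from these eigenvalues. Let $\sigma_0(u)\le\theta n$, and let $u_i\in\mathbb R^L$ be the columns of $u$ in one of the two bands. At most $\delta^2N/4$ of them have more than $\theta_1N$ jumps. Applying (5.1) to the others, and the Cauchy–Schwarz inequality to both groups, gives
$$
N^{-1/2}\Big\|\sum_iP_Vu_i\Big\|_2\le\delta\Big(\sum_i\|u_i\|_2^2\Big)^{1/2}.
$$
Adding the squares for the two bands gives $\|Pu\|_2^2\le\delta^2\|u\|_2^2$. Since $\delta^2+\delta/2\le\delta$, the isometry bound follows. If $z$ is $s$-sparse, the real and imaginary parts of $Wz$ have at most $9s$ nonzero gradients. This gives the W-RIP bound.

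*Part (ii).* A nonzero $u\in\operatorname{Ker}A$ is not constant, and $\nabla u$ and $\nabla\tilde x$ have disjoint supports. Hence $\mathrm{TV}(\tilde x+u)>\mathrm{TV}(\tilde x)$.

*Part (iii).* Since $A^\intercal Ah=-v$, the image $x=\tilde x+ch$ satisfies, for every $y$,
$$
f_c(y)-f_c(x)=\tfrac12\|A(y-x)\|_2^2+c\sum_p\big(|\nabla y|-g\cdot\nabla y\big). \tag{5.2}
$$
Thus $x$ is a minimizer. On the set $T$ of pixels with $L<j<2L$ we have $|g|<1$. If $y$ is another minimizer, (5.2) shows that $y-x$ lies in $\operatorname{Ker}A$ and is constant on the second band. Each $w_l$ has zero sum and each $\lambda_l$ is positive, so $y=x$. Finally, $\nabla x=(0,c/n)$ on the $(L+1)N$ pixels with $2L\le j\le3L$.

*Part (iv).* Keep all data fixed and let $\mu\to0$. By (1.2), coercivity and uniqueness, $x_{c,\mu}\to x_c$. Write $y_p=\nabla x_{c,\mu}(p)$ and $D_p=(\mu^2+|y_p|^2)^{-1/2}$. Then
$$
u^\intercal Hu=\sum_p\Big(D_p|\nabla u(p)|^2-D_p^3\,(y_p\cdot\nabla u(p))^2\Big)\ge\sum_p\mu^2D_p^3|\nabla u(p)|^2 .
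$$
The gradient of $z_l$ is parallel to $e_2$ and is supported where $y_p\to(0,c/n)$. Hence $z_l^\intercal Hz_l\to0$, and
$$\|M^{-1/2}cHz_l\|_2^2\le c\,z_l^\intercal Hz_l\to0 .$$

By (1.2) and (5.2), $|y_p|=O(\mu)$ on $T$, so $\mu^2D_p^3\to\infty$ there. Each column of $w_l$ has zero sum, so $w_l^\intercal u$ is a fixed linear combination of differences of $u$ on $T$. It follows that
$$\|M^{-1/2}w_l\|_2=\max_{u\ne0}\frac{w_l^\intercal u}{(u^\intercal Mu)^{1/2}}\to0 .$$

Since $A^\intercal Az_l=\lambda_lz_l-\sqrt{\lambda_l(1-\lambda_l)}\,w_l$, we have
$$
\Big(B-\frac{\lambda_l}\rho M\Big)z_l=\Big(1-\frac{\lambda_l}\rho\Big)cHz_l-\sqrt{\lambda_l(1-\lambda_l)}\;w_l .
$$
Thus the symmetric matrix $M^{-1/2}BM^{-1/2}-(\lambda_l/\rho)I$ maps $M^{1/2}z_l$, which has norm at least $\sqrt\rho$, to a vector that tends to zero. It therefore has an eigenvalue that tends to zero. ∎

**Remark 5.1.** The proof of (iii) also verifies the kernel condition assumed in [8]: no nonzero null vector of $A$ has its gradient supported within that of $x_c$. Moreover $B-M=A^\intercal A-\rho I$, so for $\rho\le1/2$ the largest eigenvalue of $M^{-1}B$ is at least one. By (iv), the condition number of $M^{-1}B$ then has limit inferior at least $\rho/\min_l\lambda_l$ as $\mu\to0$.

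## 6. Conclusions

Unlike the Lasso minimizer, the iTV minimizer does not inherit the sparsity of the signal. With noiseless Gaussian measurements and inverse-polynomial thresholds, the hypothesis behind the pdNCG preconditioner requires $q^2$ measurements in the worst case, up to logarithmic factors, and this many suffice. Below that number the hypothesis can fail, but we do not claim that the preconditioner then performs badly for Gaussian matrices.

For general matrices the conditioning itself can be arbitrarily bad, even with a signal of bounded sparsity and restricted isometry of order proportional to $n$. A guarantee at the sampling rate of recovery theory must therefore use further information about the measurements.

## References

[1] F. Alter, V. Caselles, and A. Chambolle. Evolution of characteristic functions of convex sets in the plane by the minimizing total variation flow. *Interfaces Free Bound.*, 7, 2005.

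[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28, 2008.

[3] C. Caillaud and A. Chambolle. Error estimates for finite differences approximations of the total variation. *IMA J. Numer. Anal.*, 43, 2023.

[4] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.*, 31, 2011.

[5] A. Chambolle, V. Duval, G. Peyré, and C. Poon. Geometric properties of solutions to the total variation denoising problem. arXiv:1602.00087, 2016.

[6] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 121, 1999.

[7] L. Condat. Discrete total variation: new definition and minimization. *SIAM J. Imaging Sci.*, 10, 2017.

[8] I. Dassios, K. Fountoulakis, and J. Gondzio. A second-order method for compressed sensing problems with coherent and redundant dictionaries. arXiv:1405.4146, 2014.

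[9] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*, Springer, 1985.

[10] S. Foucart. The sparsity of LASSO-type minimizers. *Appl. Comput. Harmon. Anal.*, 62, 2023.

[11] S. Foucart, E. Tadmor, and M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.

[12] J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 1961.

[13] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*, 6, 2013.

[14] S. Vaiter, G. Peyré, C. Dossal, and J. Fadili. Robust sparse analysis regularization. *IEEE Trans. Inf. Theory*, 59, 2013.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
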